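# Limits of posterior contraction for the error covariance matrix in multi-response regression models with hierarchical conjugate priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression with $n$ samples, $p$ predictors and $q$ responses, a conjugate ridge prior for the coefficients and a scale-mixed inverse-Wishart prior for the error covariance matrix $\Sigma$ are known to give the spectral norm contraction rate $\sqrt{q/n}$. This holds for $q=o(n)$ and $p=O(\sqrt{nq})$, with a well-conditioned design and true covariance matrix, provided the ridge parameter is tuned to the size of the unknown coefficients. We determine how far hyperpriors can remove the tuning requirement in the same regime. Consider all proper priors under which the coefficient matrix is conditionally centred matrix-normal, with column covariance $\Sigma$ and a row covariance ranging over an $m$-dimensional (for example, semialgebraic) family. The best rate that holds uniformly over all coefficient matrices is
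$$\sqrt{\frac qn}+\frac{pq}{n}\min\Big(1,\frac pm\Big)$$
whenever this quantity tends to zero. Otherwise no such prior is uniformly consistent. The lower bound allows any joint prior on $\Sigma$ and the hyperparameters. Thus one hyperparameter preserves the rate $\sqrt{q/n}$ when $p=O(\sqrt{n/q})$, while order $p^2\sqrt{q/n}$ hyperparameters are necessary and sufficient when $p\gg\sqrt{n/q}$. For $\sqrt{nq}\ll pq\ll n$, we also find the optimal leading constant among priors with $o(p)$ hyperparameters or a diagonal row covariance.

## 1. Introduction

Bayesian multi-response regression is commonly based on the conjugate specification $B\mid\Sigma\sim\mathcal{MN}_{p\times q}(0,U,\Sigma)$ for the coefficient matrix. Ridge priors, $g$-priors [11], variable selection priors [2] and row-wise global-local priors [1, 22] all have this form. They differ in the choice of the row covariance $U$. For $\Sigma$, popular alternatives to the inverse-Wishart (IW) prior are the diagonal scale-mixed IW (DSIW) priors, such as that of Huang and Wand [8], and the matrix-$F$ prior [14].

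For independent mean zero observations, IW posteriors contract at the minimax spectral norm rate $\sqrt{q/n}$ [6, 10]. Sarkar, Khare and Ghosh [16] obtained this rate in the regression model, for DSIW and matrix-$F$ priors and $U=\lambda^{-1}I_p$. Bernstein–von Mises theorems for these covariance priors were developed in [17]. The regression result needs Assumption 6 of [16], which has the form
$$\lambda^{-1}\ \ge\ \lambda_0\,\frac{\max(\|B_0\|_2,\|B_0\|_2^2)}{\sqrt{nq}}-\frac{k_x}{n}.\tag{1}$$
Here $B_0$ is the true coefficient matrix and $\lambda_0,k_x$ are constants. No choice of $\lambda$ satisfies (1) for every $B_0$. The usual response is to put a hyperprior on $\lambda$, or on a richer parametrization of $U$, as is done for vector autoregressions in [7].

With a single response, the literature supports this remedy. Moran, Ročková and George [13] show that conjugate shrinkage priors can bias the error variance, and note that a well-chosen ridge scale avoids the bias. Mixing over one scale resolves the information paradox of the $g$-prior [11]. Sparks, Khare and Ghosh [19] give conditions for consistency of the coefficients under hierarchical $g$-priors. The closest precedent for our lower bound is due to Finocchio and Schmidt-Hieber [5]. In a Gaussian sequence model with some means known, they prove that every proper i.i.d. prior on the unknown means can make the variance posterior inconsistent. They also show that a Gaussian mixture with one hyperparameter restores consistency.

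We show that with many responses one hyperparameter can be far too few, and we find the number required. Suppose that $U$ ranges over a family of dimension $m$, and put
$$\xi_n=\frac{pq}{n}\min\Big(1,\frac pm\Big).\tag{2}$$
We work under the growth and conditioning assumptions of [16]. When $\xi_n\gg\sqrt{q/n}$, every proper joint prior on $(\Sigma,U)$ has worst-case error at least of order $\min(1,\xi_n)$ (Theorem 4.1). The prior may depend on $n$ and on the design, and no smoothness, tail or independence condition is imposed. When $\xi_n\to0$, the DSIW and matrix-$F$ priors attain the rate $\sqrt{q/n}+\xi_n$ with an explicit hyperprior on $U$ (Theorem 4.2). For $\sqrt{nq}\ll pq\ll n$, neither $o(p)$ hyperparameters nor $p$ local scales improve on the best one-parameter prior, even in the leading constant (Theorem 6.1).

The reason is geometric. To accommodate a large generic signal of rank $r$, an $m$-dimensional family must make $U$ large in about $p-m/r$ directions. The marginal likelihood pays for each such direction once per response. The posterior recovers part of this cost by inflating the error variances of the $r$ responses that carry the signal. The inflation is of order $(p-m/r)q/(rn)$, and the worst $r$ gives (2).

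These lower bounds concern the worst case over $B_0$. They do not cover improper priors, or priors that make $B$ independent of $\Sigma$.

Section 2 sets up the model and Section 3 describes the priors. Sections 4 and 5 give the rates for $\Sigma$ and $B$, and Section 6 gives the exact constant. All proofs are in Section 7, and Section 8 closes with a discussion.

*Notation.* The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The determinant is $|\cdot|$ and the Loewner order is $\preceq$. We write $a_n\ll b_n$ for $a_n=o(b_n)$. For a set $\mathcal J$ of matrices, $\mathcal N(\mathcal J,\delta)$ is the least number of closed spectral norm balls of radius $\delta$, centred in $\mathcal J$, that cover $\mathcal J$. The law $IW(k,S)$ is that of the inverse of a Wishart $W(k,S^{-1})$ matrix. Throughout, $\Omega=\Sigma^{-1}$, and $p,q,m\ge1$ may depend on $n$.

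## 2. Preliminaries and model formulation

The working model is
$$Y=XB+E,\tag{3}$$
where $X$ is a fixed $n\times p$ matrix of rank $p$ and the rows of $E$ are i.i.d. $N_q(0,\Sigma)$. We write $\mathcal{MN}_{p\times q}(M,U,\Sigma)$ for the law of $M+U^{1/2}G\Sigma^{1/2}$, where $G$ has i.i.d. $N(0,1)$ entries. The matrix $U$ may be singular.

The data are generated by (3) with $B=B_0$. The true error rows are $\Sigma_0^{1/2}z_i$, where the $z_i$ are i.i.d. with mean zero and covariance $I_q$. Expectation under this mechanism is denoted by $E_0$. Define
$$A=(X^TX)^{-1},\qquad \hat B=AX^TY,\qquad W=Y^T(I_n-XAX^T)Y .$$
Fix $k_\sigma\in(0,1)$, and let $\mathcal C_\sigma$ be the set of $q\times q$ covariance matrices with all eigenvalues in $[k_\sigma,1/k_\sigma]$.

**Definition 2.1 (Uniform contraction).** For a posterior $\Pi_n(\cdot\mid Y)$, put
$$\mathcal R_n(\rho)=\sup_{B_0\in\mathbb R^{p\times q},\ \Sigma_0\in\mathcal C_\sigma}E_0\big[\Pi_n(\|\Sigma-\Sigma_0\|_2>\rho\mid Y)\big].$$
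The posterior is *uniformly consistent* if $\mathcal R_n(\rho)\to0$ for every $\rho>0$. It has *uniform rate* $\delta_n$ if $\mathcal R_n(M_n\delta_n)\to0$ for every $M_n\to\infty$.

Uniformity in $B_0$ costs a frequentist nothing, since the law of the estimator $W/(n-p)$ does not involve $B_0$.

## 3. Prior and posterior distributions

A *hierarchical conjugate prior* has the form
$$B\mid\Sigma,U\sim\mathcal{MN}_{p\times q}(0,U,\Sigma),\qquad(\Sigma,U)\sim\mu_n .\tag{4}$$
Here $\mu_n$ is any probability measure on pairs with $\Sigma$ positive definite and $U$ positive semidefinite.

### 3.1. The number of hyperparameters

The data see $U$ only through the shrinkage matrix
$$J=J(U)=(I_p+A^{-1/2}UA^{-1/2})^{-1/2},\qquad 0\prec J\preceq I_p .$$

**Definition 3.1 (Priors with $m$ hyperparameters).** The prior (4) belongs to $\mathcal P_n(m)$ if $U$ lies almost surely in a set $\mathcal U$ such that, for some finite $H_n\ge1$,
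$$\mathcal N(J(\mathcal U),\delta)\le(H_n/\delta)^m\qquad\text{for all }\delta\in(0,1].\tag{5}$$

No bound on $H_n$ is required. Condition (5) holds for every semialgebraic $\mathcal U$ of dimension at most $m$. Indeed, $J(\mathcal U)$ is then bounded and semialgebraic of dimension at most $m$, and such a set has covering numbers $O(\delta^{-m})$ [21, Chapter 5]. This includes every family obtained from $m$ real parameters by finitely many arithmetic operations, roots and polynomial case distinctions.

Ridge priors and $g$-priors have $m=1$, and global-local priors have $m\le p$. Only the range of $U$ is counted, so higher layers of a hierarchy do not add to $m$.

The upper bounds use the following hyperprior, which we call the *$m$-parameter block prior*.

* If $m<p$, take $U=\lambda^{-1}I_p$ with $\lambda\sim\mathrm{Uniform}(0,1)$.
* If $m\ge p$, put $b=\min(p,\lfloor m/p\rfloor)$. Split the predictors into $g=\lceil p/b\rceil$ groups of sizes $p_j\le b$. Take $U=\mathrm{diag}(U_1,\dots,U_g)$ with independent $U_j\sim IW(p_j,I_{p_j})$.

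In the second case $U$ has at most $p(b+1)/2\le m$ free entries, and $g\le1+2p^2/m$. Given $\Sigma$, each block of $B$ has a matrix-$t$ distribution [4]. Matrix mixing of this kind is a familiar way to adapt to low-rank means; see [12].

### 3.2. The DSIW and matrix-$F$ priors

Both priors take $\Sigma\mid\Delta\sim IW(\nu+q-1,\Delta)$ with $\nu>0$. For the DSIW prior, $\Delta=c_\nu\,\mathrm{diag}(\delta_1,\dots,\delta_q)$, where the $\delta_i$ are independent with densities $\pi_i$. For the matrix-$F$ prior, $\Delta\sim W(\nu^*,\Psi)$ with $\nu^*>q-1$. Whenever these priors are used, $(\Sigma,\Delta)$ is a priori independent of $U$.

### 3.3. Posterior distributions

Put
$$K=(U+A)^{-1}=A^{-1/2}J^2A^{-1/2},\qquad R=\hat B^TK\hat B .$$
Given $(\Sigma,U)$, the working law of $Y$ is $\mathcal{MN}(0,I_n+XUX^T,\Sigma)$. Hence the posterior of $(\Sigma,U)$ has $\mu_n$-density proportional to
$$L_Y(\Sigma,U)=|J|^q\,|\Omega|^{n/2}\exp\{-\tfrac12\operatorname{tr}\Omega(W+R)\}.\tag{6}$$
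For positive definite $U$, conjugacy gives
$$B\mid\Sigma,U,Y\sim\mathcal{MN}\big(\tilde B,(A^{-1}+U^{-1})^{-1},\Sigma\big),\qquad\tilde B=UK\hat B=\hat B-AK\hat B.\tag{7}$$
For the priors of Section 3.2, and also for a fixed $\Delta$,
$$\Sigma\mid U,\Delta,Y\sim IW(n+\nu+q-1,\ W+R+\Delta).\tag{8}$$

## 4. Posterior contraction rates for $\Sigma$

We keep the assumptions of [16], except for (1).

**Assumption 1.** $q=o(n)$ and $p=O(\sqrt{nq})$.

In particular $p=o(n)$, while $pq$ may be much larger than $n$.

**Assumption 2.** $\Sigma_0\in\mathcal C_\sigma$, and the sub-Gaussian norm of $z_1$ is bounded by a constant.

Our lower bounds use Gaussian errors, so they do not arise from misspecification.

**Assumption 3.** The eigenvalues of $X^TX/n$ lie in $[k_x,1/k_x]$ for a constant $k_x>0$.

**Assumption 4.** The prior on $\Sigma$ is one of the following.

* A DSIW prior with fixed $\nu$ and $c_\nu$, whose densities $\pi_i$ are nonincreasing on $(k,\infty)$ for a fixed $k>0$.
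* A matrix-$F$ prior with fixed $\nu$ and $\nu^*=O(q)$.

Assumption 4 is needed only for upper bounds. Our main result is the following lower bound.

**Theorem 4.1 (Lower bound for all priors with $m$ hyperparameters).** Suppose that Assumptions 1–3 hold, the errors are Gaussian, and $\xi_n\gg\sqrt{q/n}$. There is $c_0>0$, depending only on $k_\sigma$, such that every sequence of priors in $\mathcal P_n(m)$ satisfies
$$\liminf_{n\to\infty}\mathcal R_n\big(c_0\min(1,\xi_n)\big)\ge\tfrac12 .$$
The supremum in $\mathcal R_n$ may be restricted to diagonal $\Sigma_0$ and to $B_0$ of rank at most $5\max(1,m/p)$.

Suppose in addition that, for a constant $a$,
$$H_n\le n^a\quad\text{and}\quad\mu_n(\|U\|_2\le n^a\mid\Sigma)\ge n^{-apq}\ \text{ almost surely}.\tag{9}$$
Then the supremum may also be restricted to $\|B_0\|_2\le n^{a'}$ for a constant $a'$.

**Remark.** Condition (9) holds for large $n$ for a ridge prior with any fixed proper hyperprior on $\lambda$ that is independent of $\Sigma$. The curve $\lambda\mapsto J$ increases from $0$ to $I_p$ in the Loewner order, so its length is at most $p$ and one can take $H_n=2p$. Some restriction on the diffuseness of the prior is needed to bound $\|B_0\|_2$, because a sufficiently small fixed $\lambda$ satisfies (1) on any given ball.

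The covariance priors studied in [16] match the lower bound.

**Theorem 4.2 (Uniform rate for the DSIW and matrix-$F$ priors).** Suppose that Assumptions 1–4 hold, $U$ has the $m$-parameter block prior, and $\xi_n\to0$. Then the posterior has uniform rate $\sqrt{q/n}+\xi_n$.

The term $\sqrt{q/n}$ is the minimax rate even when $B_0$ is known; see, for example, [10]. The two theorems therefore identify the best uniform rate in $\mathcal P_n(m)$.

**Corollary 4.3 (Number of hyperparameters required).** Suppose that Assumptions 1–3 hold and the errors are Gaussian.

(a) Some sequence of priors in $\mathcal P_n(m)$ has uniform rate $\sqrt{q/n}$ if and only if $p^2\sqrt{q/n}=O(\max(p,m))$.

(b) Some sequence of priors in $\mathcal P_n(m)$ is uniformly consistent if and only if $p^2q/n=o(\max(p,m))$.

For example, let $p$ and $q$ both be of order $n^\beta$. The requirements on $m$ are as follows.

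| Range of $\beta$ | Uniform consistency | Uniform rate $\sqrt{q/n}$ |
|---|---|---|
| $0<\beta\le1/3$ | $m=1$ suffices | $m=1$ suffices |
| $1/3<\beta<1/2$ | $m=1$ suffices | $m$ at least of order $n^{(5\beta-1)/2}$ |
| $1/2\le\beta<1$ | $m\gg n^{3\beta-1}$ | $m$ at least of order $n^{(5\beta-1)/2}$ |

In each column, once one hyperparameter fails, every prior with $O(p)$ hyperparameters fails too.

## 5. Posterior contraction rates for $B$

The block prior also retains the spectral norm rate for $B$ found in [16], without condition (1).

**Theorem 5.1 (Uniform rate for $B$).** Under the conditions of Theorem 4.2, for every $M_n\to\infty$,
$$\sup_{B_0\in\mathbb R^{p\times q},\ \Sigma_0\in\mathcal C_\sigma}E_0\Big[\Pi_n\Big(\|B-B_0\|_2>M_n\sqrt{(p+q)/n}\ \Big|\ Y\Big)\Big]\to0 .$$

## 6. The exact constant when $m=o(p)$ or $U$ is diagonal

For ridge priors, $g$-priors and global-local priors, the best possible contraction radius can be found to first order. The theorem covers the range in which $pq/n$ tends to zero but dominates $\sqrt{q/n}$.

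**Theorem 6.1 (Optimal contraction radius).** Suppose that Assumptions 1–3 hold, the errors are Gaussian, and $\sqrt{nq}\ll pq\ll n$.

(a) Consider priors (4) of either of the following types:

* priors in $\mathcal P_n(m)$ with $m=o(p)$;
* priors with $U=Q\Lambda Q^T$ almost surely, where $Q$ is nonrandom and invertible and $\Lambda$ is diagonal.

Then, for every $c\in(0,1/2)$,
$$\liminf_{n\to\infty}\mathcal R_n\Big(\frac{c}{k_\sigma}\frac{pq}{n}\Big)\ge\frac12 .$$

(b) Let $U=\lambda^{-1}I_p$ with $\lambda\sim\mathrm{Uniform}(0,1)$, and independently let $\Sigma\sim IW(pq/2+q-1,I_q)$. Then, for every $c>1/2$,
$$\mathcal R_n\Big(\frac{c}{k_\sigma}\frac{pq}{n}\Big)\to0 .$$

The prior in (b) is of both types in (a). Learning $\lambda$ inflates $\Sigma$ by a relative amount between $0$ and about $pq/n$, depending on the direction. The extra $pq/2$ degrees of freedom centre this interval at zero. Part (a) shows that no other choice of covariance prior does better.

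## 7. Proofs of the theorems from Sections 4, 5 and 6

The proofs rest on four lemmas. We state them first, deduce the theorems in Sections 7.1–7.3, and prove the lemmas in Sections 7.4–7.7. All arguments also apply along subsequences of $n$.

**Lemma 7.1.** Suppose that (5) holds, $r\ge1$ is an integer, and $d=p-(m+1)/r>0$. Then there is $\Theta\in\mathbb R^{p\times r}$ with $\|\Theta\|_F\le1$ such that
$$|J|\le(24H_n)^p\,\|J\Theta\|_F^{\,d}\qquad\text{for all }J\in J(\mathcal U).$$

**Lemma 7.2.** Suppose that Assumption 1 holds and the errors are Gaussian. For each $n$, let the integer $r\ge1$, the numbers $d\in[p/2,p]$ and $\Gamma\ge1$, and the matrix $\Theta\in\mathbb R^{p\times r}$ with $\|\Theta\|_F\le1$ satisfy
$$|J|\le\Gamma^p\|J\Theta\|_F^{\,d}\quad\mu_n\text{-almost surely},\qquad dq/r\gg\sqrt{nq}.\tag{10}$$
Let $0<c<1/12$. If $r=1$ for all $n$, allow $0<c<1/2$. Then there is $\varepsilon_0=\varepsilon_0(c,k_\sigma)>0$ such that
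$$\liminf_{n\to\infty}\mathcal R_n\Big(k_\sigma^{-1}\min\Big\{\frac{c\,dq}{rn},\varepsilon_0\Big\}\Big)\ge\frac12 .$$
Only diagonal $\Sigma_0$ and $B_0$ of rank at most $r$ are needed. If also $\log\Gamma=O(\log n)$, and Assumption 3 and the second condition in (9) hold, then only $\|B_0\|_2\le n^{O(1)}$ is needed.

In the upper bounds, $O_P$ and $o_P$ refer to the joint law of the data and one posterior draw. They are uniform in $B_0$ and $\Sigma_0\in\mathcal C_\sigma$. Matrix remainders are measured in spectral norm.

**Lemma 7.3.** Suppose that Assumptions 1–3 hold, and that $U$ is a priori independent of $\Sigma$ and has the $m$-parameter block prior. Then $\|K\|_2=O_P(p+q)$. Moreover:

(a) If $m<p$, then, given $(\Sigma,Y)$, the variable $\operatorname{tr}(\Omega R)$ is stochastically smaller than $(1+\|A\|_2)^2\chi^2_{pq+2}$.

(b) If $m\ge p$, then $\|\Omega^{1/2}R\,\Omega^{1/2}\|_2=O_P(p+gq)$.

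**Lemma 7.4.** Suppose that Assumptions 1–3 hold and that $\Sigma$ is a priori independent of $U$. Let the prior on $\Sigma$ either satisfy Assumption 4 or be $IW(\nu+q-1,I_q)$ with $0<\nu=o(n)$. If $\|\Omega^{1/2}R\,\Omega^{1/2}\|_2=o_P(n)$, then $\|\Sigma\|_2=O_P(1)$ and
$$(n+\nu+q-1)(\Sigma-\Sigma_0)=R-\nu\Sigma_0+O_P(\sqrt{nq}).\tag{11}$$

### 7.1. Proof of Theorem 4.1

Take $r=\lceil2(m+1)/p\rceil$. Then $r\le5\max(1,m/p)$ and $d=p-(m+1)/r\ge p/2$. It follows that
$$dq/r\ge n\xi_n/10\gg\sqrt{nq}.$$
Lemma 7.1 gives (10) with $\Gamma=24H_n$. Lemma 7.2 with $c=1/20$ now proves all the claims, with $c_0=k_\sigma^{-1}\min(1/200,\varepsilon_0)$. ∎

### 7.2. Proofs of Theorems 4.2 and 5.1 and Corollary 4.3

By Lemma 7.3 and the bound $g\le1+2p^2/m$, both versions of the block prior satisfy
$$\|\Omega^{1/2}R\,\Omega^{1/2}\|_2=O_P(n\xi_n+p+q)=o_P(n).$$
Lemma 7.4 gives $\|\Sigma\|_2=O_P(1)$, so $\|R\|_2=O_P(n\xi_n+p+q)$. Since $p+q=O(\sqrt{nq})$ and $\nu$ is fixed, (11) proves Theorem 4.2.

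For Theorem 5.1, (7) gives
$$\|B-\tilde B\|_2\le\|A\|_2^{1/2}\|G\|_2\|\Sigma\|_2^{1/2}=O_P\big(\sqrt{(p+q)/n}\big),$$
where $G$ is a standard Gaussian $p\times q$ matrix. Also,
$$\|\tilde B-\hat B\|_2=\|AK\hat B\|_2\le\|A\|_2(\|K\|_2\|R\|_2)^{1/2}=o_P\big(\sqrt{(p+q)/n}\big).$$
Finally, let $u$ and $v$ be unit vectors. Since $XA^{1/2}u$ is a unit vector, the variable $u^TA^{1/2}X^TEv$ has bounded sub-Gaussian norm. A union bound over $1/4$-nets of sizes $9^p$ and $9^q$ gives $\|\hat B-B_0\|_2=O_P(\sqrt{(p+q)/n})$. These three bounds prove Theorem 5.1.

The conditions in Corollary 4.3 say, respectively, that $\xi_n=O(\sqrt{q/n})$ and that $\xi_n\to0$. Their sufficiency follows from Theorem 4.2. If the first fails, then $\min(1,\xi_n)\gg\sqrt{q/n}$ along a subsequence. If the second fails, then $\xi_n$ is bounded away from zero along a subsequence. In each case Theorem 4.1 gives necessity. ∎

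### 7.3. Proof of Theorem 6.1

(a) The assumptions imply $p\to\infty$. For priors of the first type, Lemma 7.1 with $r=1$ gives (10) with $d=p-m-1=p(1-o(1))$.

For the second type, write $\Lambda=\mathrm{diag}(l_1,\dots,l_p)$. Let $a_-$ and $a_+$ be the extreme eigenvalues of $A'=Q^{-1}AQ^{-T}$. Let $\Theta$ be the unit vector proportional to $A^{-1/2}Q\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $\|J\Theta\|_F^2$ is a nonrandom positive multiple of
$$\mathbf 1^T(\Lambda+A')^{-1}\mathbf 1\ge\sum_{j=1}^p(l_j+a_+)^{-1}.$$
On the other hand,
$$|J|^2=\frac{|A'|}{|\Lambda+A'|}\le|A'|\Big(\frac{a_+}{a_-}\Big)^p\prod_{j=1}^p(l_j+a_+)^{-1}.$$
Thus (10) holds with $r=1$, $d=p$ and some finite $\Gamma$. For both types, apply Lemma 7.2 with a constant in $(c,1/2)$ and use $pq/n\to0$.

(b) Lemma 7.3(a) gives
$$0\preceq R\preceq\operatorname{tr}(\Omega R)\,\Sigma\preceq(1+o_P(1))\,pq\,\Sigma .$$
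Lemma 7.4 with $\nu=pq/2$ first yields $\Sigma=\Sigma_0+o_P(1)$. Therefore
$$\|R-\nu\Sigma_0\|_2\le(\tfrac12+o_P(1))\,pq/k_\sigma .$$
Substitute this in (11) and use $\sqrt{nq}=o(pq)$. ∎

### 7.4. Proof of Lemma 7.1

We combine a random choice with a covering argument, as in embedding theorems for sets of finite box dimension [9, 18]. Write $H=H_n$, and draw $\Theta$ uniformly from the Frobenius unit ball of $\mathbb R^{p\times r}$. For positive definite $J_1$, the map $\Theta\mapsto J_1\Theta$ has determinant $|J_1|^r$. Comparing volumes gives
$$\Pr(\|J_1\Theta\|_F\le3\delta)\le(3\delta)^{pr}|J_1|^{-r}.$$

For each $\delta\in\{1,\frac12,\frac14,\dots\}$, choose a $\delta$-net of $J(\mathcal U)$ with at most $(H/\delta)^m$ points. Call a net point $J_0$ *bad* if $J_1=J_0+\delta I_p$ satisfies both
$$\|J_1\Theta\|_F\le3\delta\qquad\text{and}\qquad|J_1|^r>4(3\delta)^{pr}H^m\delta^{-m-1}.$$
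The probability that the net at scale $\delta$ has a bad point is at most $\delta/4$. These bounds sum to $1/2$. We can therefore fix $\Theta\ne0$ for which there is no bad point at any scale.

Let $J\in J(\mathcal U)$. Since $0<\|J\Theta\|_F\le1$, there is a scale with $\delta/2<\|J\Theta\|_F\le\delta$. Take a net point $J_0$ within $\delta$ of $J$. Then $J\preceq J_1$ and $\|J_1\Theta\|_F\le3\delta$. As $J_0$ is not bad,
$$|J|^r\le|J_1|^r\le4\cdot3^{pr}H^m\delta^{dr}.$$
Take $r$th roots, and use $m/r<p$, $d\le p$ and $\delta\le2\|J\Theta\|_F$. ∎

### 7.5. Proof of Lemma 7.2

We compare two true parameters that differ by an exchange of responses. We show that, at a suitable signal size, the posterior cannot favour the correct covariance matrix under both.

**Step 0: constants and the two parameters.** Multiply $Y$ and $B$ by $k_\sigma^{1/2}$, and $\Sigma$ by $k_\sigma$. This preserves the form (4) and leaves $U$ unchanged. We may thus take the admissible eigenvalues to be $[k_\sigma^2,1]$ and drop the factor $k_\sigma^{-1}$ from the claim.

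Write $c=\gamma\theta$. In the general case take $\gamma=1/6$, so that $\theta<1/2$. When $r=1$, take $\gamma<1/2$ and $\theta<1$. Choose $\gamma'\in(2\gamma,1)$ and $\alpha\in(0,1)$ such that
$$\theta<\alpha\,\frac{1-\gamma'}{1+\gamma'}\quad\text{in the general case},\qquad\theta<\alpha\quad\text{when }r=1.\tag{12}$$
Since $\alpha<1$, there are $h\in(0,1/2)$ and $\eta\in(0,1)$ with
$$(e^h-1)\alpha+6\eta<(1-2h)h .\tag{13}$$
Set
$$\varepsilon_1=\min\Big\{\frac\eta7,\frac{\gamma'-2\gamma}6,1-k_\sigma^2\Big\},\qquad\varepsilon_0=\gamma\varepsilon_1,\qquad\kappa=dq,\qquad\varepsilon=\min\Big\{\frac{\theta\kappa}{rn},\varepsilon_1\Big\}.$$
The radius in the lemma is now $\gamma\varepsilon$.

By (10) and Assumption 1, $dq/r\gg p$. Hence $q/r\to\infty$, and in particular $q\to\infty$ and $2r\le q$ for large $n$. Let $P$ be the permutation matrix that exchanges coordinates $i$ and $r+i$ for $i\le r$. For a number $x>0$ to be chosen in Step 2, put
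$$\Sigma_0=\mathrm{diag}\big((1-\varepsilon)I_r,I_{q-r}\big),\qquad B_0=\sqrt x\,A^{1/2}[\Theta,0],$$
$$\Sigma_1=P\Sigma_0P,\qquad B_1=B_0P .$$
If $Y$ is generated by $(B_0,\Sigma_0)$, then $YP$ has the law generated by $(B_1,\Sigma_1)$.

The sets $N_i=\{(\Sigma,U):\|\Sigma-\Sigma_i\|_2\le\gamma\varepsilon\}$, $i=0,1$, are disjoint. Let $N=N_0\cup N_1$. We will show that, with probability tending to one,
$$\Pi_n(N_0\mid Y)+\Pi_n(N_1\mid YP)\le1+o(1).\tag{14}$$
After taking expectations, one of the two terms has mean at most $1/2+o(1)$, which proves the bound. Inequality (14) is trivial if $\mu_n(N)=0$, so assume $\mu_n(N)>0$.

On $N$ we have $\|\Sigma-I\|_2\le3\varepsilon/2$ with $\varepsilon<1/6$. Consequently
$$\|\Omega-I\|_2\le2\varepsilon,\qquad\|(\Omega-I)+(\Sigma-I)\|_2\le3\varepsilon^2.\tag{15}$$

**Step 1: the two likelihoods.** We can write
$$A^{-1/2}\hat B=\sqrt x\,[\Theta,0]+Z,\qquad Z=G\Sigma_0^{1/2},\qquad W=\Sigma_0^{1/2}G_1^TG_1\Sigma_0^{1/2},$$
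where $G$ and $G_1$ are independent standard Gaussian matrices of sizes $p\times q$ and $(n-p)\times q$.

We use the following bound [20, Corollary 5.35]. For $k_1\ge k_2$, all singular values $s$ of a standard Gaussian $k_1\times k_2$ matrix satisfy
$$|s-\sqrt{k_1}|\le\sqrt{k_2}+t\qquad\text{with probability at least }1-2e^{-t^2/2}.\tag{16}$$
Thus, for a constant $C$, the event
$$\mathcal A=\{\|W-n\Sigma_0\|_2+\|Z\|_2^2\le C\sqrt{nq}\}$$
has probability tending to one. Put $\zeta=(Cr\sqrt{nq}/\kappa)^{1/2}$, which tends to zero by (10). The remaining estimates in this step hold on $\mathcal A$ for large $n$, uniformly over $N$ and over $x>0$.

Define
$$\tau=\|J\Theta\|_F^2\le1,\qquad T=x\tau,\qquad F=\sqrt x\,J[\Theta,0].$$
Then $R=(F+JZ)^T(F+JZ)$. The matrix $F$ has rank at most $r$ and $\|F\|_F^2=T$, so
$$2\|F^TJZ\|_*\le2\sqrt{rT}\,\|Z\|_2\le\zeta(T+\kappa).\tag{17}$$
Let
$$\ell=|J|^q|\Omega|^{n/2}\exp\{-\tfrac12\operatorname{tr}\Omega(W+Z^TJ^2Z)\}$$
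be the likelihood (6) with the signal removed. By (15) and (17),
$$|2\log(L_Y/\ell)+T|\le(2\varepsilon+2\zeta)(T+\kappa).\tag{18}$$

Next, put $D=\Omega-P\Omega P$. By (6),
$$2\log(L_{YP}/L_Y)=\operatorname{tr}D(W+R).$$
Since $D=(I-P)\Omega+P\Omega(I-P)$ and $I-P$ has rank $r$, the rank of $D$ is at most $2r$. Also $\operatorname{tr}D=0$ and $\|D\|_2\le4\varepsilon$, so $\|D\|_*\le8r\varepsilon$. Let $D_{11}$ be the leading $r\times r$ block of $D$. Then $\operatorname{tr}(D\Sigma_0)=-\varepsilon\operatorname{tr}D_{11}$. Expanding $W+R$, we obtain
$$2\log(L_{YP}/L_Y)=\operatorname{tr}\big[D_{11}(x\Theta^TJ^2\Theta-n\varepsilon I_r)\big]+\mathrm{Rem},\tag{19}$$
where
$$|\mathrm{Rem}|\le8\varepsilon\zeta^2\kappa+4\varepsilon\zeta(T+\kappa)\le12\varepsilon\zeta(T+\kappa).$$
The trace in (19) has absolute value at most $4\varepsilon(T+\kappa)$, because $rn\varepsilon\le\kappa$. Combining this with (18) and $\varepsilon\le\eta/7$ gives
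$$|2\log(L/\ell)+T|\le\eta(T+\kappa)\qquad\text{for both }L=L_Y\text{ and }L=L_{YP}.\tag{20}$$

**Step 2: a nonrandom signal size.** For $y>0$, define
$$\Phi(y)=\tfrac12\operatorname{tr}W+\log\int_N\ell\,e^{-y\tau/2}\,d\mu_n,\qquad\phi(y)=E\,\Phi(y).$$
The variable $\Phi(y)$ is a smooth function of $(G,G_1)$ and does not involve $x$. After the first term is moved inside the integral, the random part of the exponent is
$$-\tfrac12\operatorname{tr}(\Omega-I)W-\tfrac12\operatorname{tr}\Omega Z^TJ^2Z .$$
The gradient of $\Phi(y)$ is a weighted average of the gradients of this expression. By (15),
$$\|\nabla_{G_1}\Phi(y)\|_F\le2\varepsilon\|G_1\|_F,\qquad\|\nabla_G\Phi(y)\|_F\le2\|G\|_F .$$
In particular, $\phi(y)$ is finite. The Gaussian Poincaré inequality $\operatorname{Var}f\le E\|\nabla f\|^2$ [3, Theorem 3.20] gives
$$\sup_{y>0}\operatorname{Var}\Phi(y)\le4\varepsilon^2nq+4pq=o(\kappa^2).\tag{21}$$
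Here we used $\varepsilon\le\kappa/n$, $q=o(n)$, $pq\le2\kappa$ and $\kappa\to\infty$.

By (10),
$$|J|^qe^{-y\tau/2}\le\Gamma^{pq}\tau^{\kappa/2}e^{-y\tau/2}\le\Gamma^{pq}(\kappa/y)^{\kappa/2}.$$
Therefore
$$\phi(y)\le\phi_*+pq\log\Gamma+\frac\kappa2\log\frac\kappa y,\qquad\phi_*=E\log\int_N|\Omega|^{n/2}e^{-\operatorname{tr}(\Omega-I)W/2}\,d\mu_n .\tag{22}$$
The number $\phi_*$ is finite because the prior is proper.

It follows that some $y\in\{1,e^h,e^{2h},\dots\}$ satisfies
$$\phi(y)-\phi(e^hy)\ge(1-h)h\kappa/2.\tag{23}$$
Otherwise, summation would give $\phi(y)\ge\phi(1)-(1-h)(\kappa/2)\log y$ on the whole grid, which contradicts (22) as $y\to\infty$.

Let $y$ be the first grid point satisfying (23), and set $x=y/(1+\eta)$. By (21) and Chebyshev's inequality, the event
$$\mathcal A'=\{\Phi(y)-\Phi(e^hy)\ge(1-2h)h\kappa/2\}$$
has probability tending to one. Steps 3 and 4 take place on $\mathcal A\cap\mathcal A'$.

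**Step 3: small values of $T$ are negligible.** Let $L$ be either likelihood, and note that $y\tau=(1+\eta)T$. On $N$, (20) gives
$$L\ge\ell\,e^{-y\tau/2}e^{-\eta\kappa/2}.$$
On $N\cap\{T\le\alpha\kappa\}$, it gives
$$L\le\ell\,e^{-(1-\eta)T/2+\eta\kappa/2}\le\ell\,e^{-e^hy\tau/2}\exp\Big\{\frac\kappa2\big[(e^h-1)\alpha+5\eta\big]\Big\}.$$
Integrate both bounds and take their ratio. Under either data set, the posterior probability of $N\cap\{T\le\alpha\kappa\}$ is at most
$$\exp\Big\{\frac\kappa2\big[(e^h-1)\alpha+6\eta-(1-2h)h\big]\Big\}.$$
This tends to zero by (13).

**Step 4: for large $T$ the likelihoods are in the wrong order.** Let $N_i^+=N_i\cap\{T>\alpha\kappa\}$. The matrix $D_{11}$ is the difference between the first two diagonal $r\times r$ blocks of $\Omega$. On $N_0$, (15) therefore gives
$$\|D_{11}-\varepsilon I_r\|_2\le2\gamma\varepsilon+6\varepsilon^2\le\gamma'\varepsilon .$$
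On $N_1$, the same bound holds with $-D_{11}$ in place of $D_{11}$.

On $N_0^+$, the trace in (19) is thus at least
$$\varepsilon\big[(1-\gamma')T-(1+\gamma')\theta\kappa\big].$$
When $r=1$, the trace equals $D_{11}(T-n\varepsilon)$, which is at least $\varepsilon(1-\gamma')(T-\theta\kappa)$. By (12), in either case it is at least $c'\varepsilon(T+\kappa)$ for a constant $c'>0$. This exceeds $|\mathrm{Rem}|$ for large $n$. The signs are reversed on $N_1^+$. Hence
$$L_{YP}\ge L_Y\ \text{ on }N_0^+,\qquad L_Y\ge L_{YP}\ \text{ on }N_1^+ .$$

Put $w_0=\int_{N_0^+}L_Y\,d\mu_n$ and $w_1=\int_{N_1^+}L_{YP}\,d\mu_n$. The last display shows that both posterior normalizing constants are at least $w_0+w_1$. Consequently
$$\Pi_n(N_0^+\mid Y)+\Pi_n(N_1^+\mid YP)\le1 .$$
Together with Step 3, this proves (14).

**Step 5: the size of the signal.** By the minimality of $y$, we have $\phi(y)\ge\phi(1)-(1-h)(\kappa/2)\log y$. Combining this with (22) gives
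$$\frac{h\kappa}2\log y\le\phi_*-\phi(1)+pq\log\Gamma+\frac\kappa2\log\kappa .$$
Under Assumption 3, $\|U\|_2\le n^a$ implies $|J|\ge(1+n^{a+1}/k_x)^{-p/2}$. Also $\tau\le1$, and $\frac12\operatorname{tr}\Omega Z^TJ^2Z\le\|G\|_F^2$ on $N$. Integrating first over $U$ given $\Sigma$ and using (9), we find
$$\phi_*-\phi(1)\le\tfrac12+pq+apq\log n+\tfrac{pq}2\log(1+n^{a+1}/k_x).$$
Since $pq/2\le\kappa\le n^2$, we conclude that $\log y=O(\log n)$. Finally, $\|B_1\|_2^2=\|B_0\|_2^2\le y\|A\|_2\le n^{O(1)}$. ∎

### 7.6. Proof of Lemma 7.3

(a) Here $K=\lambda(I+\lambda A)^{-1}$ with $\lambda<1$, so $\|K\|_2\le1$. Put
$$v=\operatorname{tr}(\hat B\Omega\hat B^T),\qquad\omega=(1+\|A\|_2)^{-2},\qquad f(\lambda)=\operatorname{tr}(\Omega R).$$
We may assume $v>0$. Since $dK/d\lambda=(I+\lambda A)^{-2}$, we have $f'(\lambda)\ge\omega v$ and $f(\lambda)\le\lambda v$ on $(0,1)$.

By (6) and $|J|^2=|A||K|$, the conditional density of $\lambda$ given $(\Sigma,Y)$ is proportional to
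$$\lambda^{pq/2}e^{-\omega v\lambda/2}\cdot\Big[|I+\lambda A|^{-q/2}\,e^{-(f(\lambda)-\omega v\lambda)/2}\,\mathbf 1_{\{\lambda<1\}}\Big].$$
The bracket is nonincreasing on $(0,\infty)$. Hence $\omega v\lambda$ is stochastically smaller than $\chi^2_{pq+2}$, and (a) follows.

(b) Let $B_j$ be the $j$th block of rows of $B$, and put $C_j=I+B_j\Omega B_j^T$. By conjugacy, given $(B,\Sigma,Y)$,
$$V_j=C_j^{1/2}U_j^{-1}C_j^{1/2}\sim W(p_j+q,I_{p_j}).$$
Since $I\preceq C_j$ and $B_j\Omega B_j^T\preceq C_j$, both $\|U_j^{-1}\|_2$ and $\|U_j^{-1/2}B_j\Omega^{1/2}\|_2^2$ are at most $\|V_j\|_2$. By (16), $E\|V_j\|_2\le C(p_j+q)$. A union bound over the $g\le p$ blocks also gives $\max_j\|V_j\|_2=O_P(p+q)$. Therefore
$$\|K\|_2\le\|U^{-1}\|_2=O_P(p+q),\qquad\|U^{-1/2}B\Omega^{1/2}\|_2^2\le\sum_j\|V_j\|_2=O_P(p+gq).$$

The row covariance in (7) is at most $U$ in the Loewner order. Thus $\|U^{-1/2}(B-\tilde B)\Omega^{1/2}\|_2^2=O_P(p+q)$, and so $\|U^{-1/2}\tilde B\Omega^{1/2}\|_2^2=O_P(p+gq)$. Finally, $K\hat B=U^{-1}\tilde B$ gives
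$$R=\tilde B^TU^{-1}(U+A)U^{-1}\tilde B\preceq(1+\|A\|_2\|U^{-1}\|_2)\,\tilde B^TU^{-1}\tilde B .$$
The scalar factor is $1+o_P(1)$, which proves (b). ∎

### 7.7. Proof of Lemma 7.4

We first record two concentration bounds. If $V\sim W(k_1,I_q)$ with real $k_1>q-1$, then
$$\|V-k_1I\|_2=O_P(\sqrt{k_1q}+q).\tag{24}$$
For integer $k_1$, this follows from (16). Otherwise, add an independent $W(k_2,I_q)$ matrix, with $k_2\in[q,q+1)$ chosen so that $k_1+k_2$ is an integer. The added matrix is dominated by a $W(2q+1,I_q)$ matrix, so its norm is $O_P(q)$.

The second bound is
$$\|W-(n-p)\Sigma_0\|_2=O_P(\sqrt{nq}).\tag{25}$$
For a unit vector $v$, the vector $z=E\Sigma_0^{-1/2}v$ has independent centred sub-Gaussian entries of variance one. The Hanson–Wright inequality [15] gives
$$\Pr\big(|z^T(I-XAX^T)z-(n-p)|>t\big)\le2\exp\{-c\min(t^2/n,t)\}.$$
Take $t=M\sqrt{nq}$ with $M$ large, and a union bound over a $1/4$-net of size $9^q$. This proves (25).

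Next we show that
$$\|\Delta\|_2=O_P(q)\,(1+\|\Sigma\|_2).\tag{26}$$
This is immediate for $\Delta=I_q$. For the other priors we use the conditional distributions of $\Delta$ recorded in [16]. They remain valid here because $\Delta$ is independent of $(U,B,Y)$ given $\Sigma$.

For the matrix-$F$ prior,
$$\Delta\mid\Sigma\sim W\big(\nu+\nu^*+q-1,\ (\Omega+\Psi^{-1})^{-1}\big).$$
The scale matrix is at most $\Sigma$, so (24) gives (26).

For the DSIW prior, the conditional density of $\delta_i$ is proportional to $u^{s-1}e^{-w_iu}\pi_i(u)$, where $s=(\nu+q+1)/2$ and $w_i=c_\nu\Omega_{ii}/2$. For $t\ge2k$, Assumption 4 gives
$$\int_t^\infty u^{s-1}e^{-w_iu}\pi_i(u)\,du\le e^{-w_it/2}\int_t^\infty u^{s-1}e^{-w_iu/2}\pi_i(u/2)\,du .$$
A change of variables yields $\Pr(\delta_i>t\mid\Sigma)\le2^se^{-w_it/2}$. Now use $\Omega_{ii}\ge1/\|\Sigma\|_2$, take $t=2k+Mq\|\Sigma\|_2/c_\nu$, and sum over $i$. The resulting bound is $q2^se^{-Mq/4}$, which tends to zero as $M\to\infty$, uniformly in $q$. This proves (26).

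Put $S=W+R+\Delta$ and $n'=n+\nu+q-1$. By (8), $S^{1/2}\Omega S^{1/2}\sim W(n',I_q)$. This matrix has the same eigenvalues as $\Omega^{1/2}S\Omega^{1/2}$, so (24) gives
$$\|S-n'\Sigma\|_2=O_P(\sqrt{nq})\,\|\Sigma\|_2.\tag{27}$$
By hypothesis, $\|R\|_2=o_P(n)\|\Sigma\|_2$. Combining this with (25)–(27), we get
$$n'\|\Sigma\|_2\le O_P(n)+o_P(n)\|\Sigma\|_2 .$$
Hence $\|\Sigma\|_2=O_P(1)$. Substituting back gives $n'\Sigma=(n-p)\Sigma_0+R+O_P(\sqrt{nq})$. This is (11), because $p+q=O(\sqrt{nq})$. ∎

## 8. Discussion

Within the proper conjugate hierarchies (4), and under Assumptions 1–3, removing the tuning condition of [16] adds the term $\xi_n$ to the best uniform contraction rate, and rules out uniform consistency if $\xi_n$ does not tend to zero. The cost is set by the dimension of the family of row covariances. No choice of prior for $\Sigma$ reduces its order, and the DSIW and matrix-$F$ priors already attain it. Inverse-Wishart blocks in $U$ reduce the cost at the optimal speed while keeping the conditional distributions conjugate.

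Three questions remain open here. We have not determined the optimal constant for general families with $m$ of order $p$ or larger. We have not treated $p\gg\sqrt{nq}$, where the $p$ lost degrees of freedom in $W$ are no longer negligible. Finally, Theorem 4.1 shows that signals of polynomial size suffice under (9), but it does not give the smallest signal at which a particular hyperprior fails.
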